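# The Computational Price of Partial Coverage in Offline Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational complexity of offline constrained reinforcement learning when the value functions of all policies in a given class are realizable. A bounded, realizable density ratio for one optimal policy is known to make this problem statistically easy. We prove that it is nevertheless NP-hard, even with linear function classes, no constraints, constant concentrability, a realizable $Q^*$, and a learner that may output any policy.

In the same linear setting under full coverage, we give an algorithm that competes with any policy class in polynomial time, given a classification oracle and a fixed number of constraints. When the number of constraints grows, the problem is NP-hard again.

For general function classes, we prove unconditionally that every learner built from minimization oracles needs exponentially many calls, although one max-min problem suffices. The same construction shows that realizability for the optimal policy alone is statistically insufficient.

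## 1 Introduction

In offline constrained reinforcement learning, a learner uses logged transitions to find a policy that earns high reward and meets a list of safety thresholds. The data rarely cover every policy, so the standard goal is a guarantee under *partial coverage*, where only an optimal policy needs to be covered.

The statistical side of this goal is well understood. Ko, Tewari and Hong [15] assume a policy class $\Pi$ containing an optimal policy, a critic class containing the value functions of all policies in $\Pi$, and a weight class containing the optimal density ratio. Under these assumptions, a max-min problem over the three classes yields a good policy from $\widetilde O(\varepsilon^{-2})$ samples.

The computational side is less clear. Their algorithm PDOCRL replaces the max-min problem by calls to simpler oracles. Like earlier methods [4, 9, 24, 30], it uses a *no-regret policy optimization oracle* whose outputs must lie in $\Pi$. The usual implementation runs exponential weights at each state and generally leaves $\Pi$. It therefore needs realizability for a much larger class of softmax policies. This leads to the following question:

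> *Do the assumptions that make offline constrained RL statistically easy also make it computationally easy, given supervised learning oracles for the function classes?*

The answer is no. Table 1 summarizes our results. All lower bounds apply to learners that may output arbitrary randomized, history-dependent policies.

**Table 1.** Complexity of offline constrained RL under realizability for the policies in $\Pi$.

| Function classes | Coverage | Constraints | Samples | Computation |
|---|---|---|---|---|
| Linear | Partial | None | Polynomial | NP-hard (Theorem 2) |
| Linear | Full | Fixed number | Polynomial | Polynomial (Theorem 3) |
| Linear | Full | Unbounded | Polynomial | NP-hard (Theorem 4) |
| General | Every policy covered | One | $O(\log\lvert\Pi\rvert)$ | $\Omega(\lvert\Pi\rvert)$ minimization calls (Theorem 5) |

The first two rows isolate the cost of partial coverage. Searching inside $\Pi$ is NP-hard under either kind of coverage. With full coverage, an efficient learner can leave $\Pi$ and still verify its policy. With partial coverage it cannot.

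These results do not contradict the guarantee for PDOCRL. They show that its policy oracle is a substantive additional assumption, which no minimization oracle can replace.

### 1.1 Related work

**Offline RL with a policy optimization oracle.** Max-min methods under partial coverage go back to [12, 25]. Polynomial-time methods are known when linear structure holds for all softmax policies [27], or for all policies given trajectory data and all-policy coverage [29]. Li, Zhang and Jiang [17] show that a family of local actor updates can fail for parametric policies. Their result does not restrict other algorithms.

**Computational lower bounds.** Planning without observations is NP-hard [21]. So is RL with linear optimal values [13], and RL with linear values for a given policy class [14]. The last result is the closest to Theorem 2. None of these provides the learner with data that cover an optimal policy. Our reduction must produce such data without knowing a solution. Oracle separations for online exploration appear in [7, 22].

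**Statistical lower bounds.** We hide information in random sets of similar-looking states, following Foster et al. [6]. Repeating this over many steps to handle trajectory data follows [11, 18]. The tie between a covered and an uncovered branch comes from the spurious saddle points of [15, 28]. Those constructions concern statistical or algorithm-specific failure. In Theorems 2, 4 and 5, the data contain enough information to learn.

**Policy search under full coverage.** The pushforward coverage condition is due to Xie and Jiang [26]. Krishnamurthy, Li and Sekhari [16] use it for sample-efficient policy learning in block MDPs with resets. Our algorithm combines promised continuation values [1, 20] with constraint sampling [5].

## 2 Preliminaries

**Notations.** We write $[m]=\{1,\dots,m\}$, $Q(s,\pi)=\sum_a\pi(a|s)Q(s,a)$, and $Pu(s,a)=\mathbb E[u(s')\mid s,a]$. The vector $e_c$ is a standard basis vector. Vector inequalities are coordinatewise.

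### 2.1 Constrained reinforcement learning

A constrained MDP has finite state and action spaces, a kernel $P$, a start state $s_0$, a discount factor $\gamma$, known rewards $r_0,\dots,r_I$ with values in $[0,1]$, and thresholds $\tau_1,\dots,\tau_I$. We normalize all values to $[0,1]$:
$$J_i(\pi)=(1-\gamma)\,\mathbb E^\pi\sum_{t\ge0}\gamma^tr_i(s_t,a_t),\qquad Q_i^\pi=(1-\gamma)r_i+\gamma P[Q_i^\pi(\cdot,\pi)].$$

A policy is *feasible* if $J_i(\pi)\ge\tau_i$ for all $i\in[I]$. Let $\pi^*$ maximize $J_0$ among feasible policies. An *$\varepsilon$-solution* is a policy with $J_0\ge J_0(\pi^*)-\varepsilon$ and $J_i\ge\tau_i-\varepsilon$ for all $i\in[I]$. The normalized discounted occupancy measure of $\pi$ is $\mu^\pi$.

### 2.2 Offline dataset and function classes

The dataset consists of $n$ independent transitions with $(s,a)\sim\mu_D$ and $s'\sim P(\cdot|s,a)$. Each of the classes $\Pi,\mathcal Q,\mathcal W$ is a finite set or the convex hull of one. In both cases $|\cdot|$ denotes the size of the finite set.

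**Assumption 1 (Partial coverage and realizability).** We have $\pi^*\in\Pi$, and $\mu^{\pi^*}=w^*\mu_D$ for some $w^*\in\mathcal W$. For all $\pi\in\Pi$ and all $i$, we have $Q_i^\pi\in\mathcal Q$. Functions in $\mathcal W$ take values in $[0,C]$, and functions in $\mathcal Q$ take values in $[0,1]$.

The analysis in [15] also assumes a Slater margin $\varphi$ and states realizability for the combinations $Q_0^\pi+(1+1/\varphi)Q_i^\pi$. Adding the corresponding combinations of pairs to $\mathcal Q$ gives that form and changes $\log|\mathcal Q|$ by a constant factor.

**Assumption 2 (Linear completeness for $\Pi$).** There are known features $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|_2\le1$. Each $r_i$ is linear in $\phi$. So is $P[Q(\cdot,\pi)]$, for every linear $Q$ and every $\pi\in\Pi$.

**Assumption 3 (Full coverage).** For a known $C$, we have $P(s'|s,a)\le C\mu_D(s')$ for all $s,a,s'$, and the smallest eigenvalue of $\Sigma=\mathbb E_{\mu_D}[\phi\phi^\top]$ is at least $1/C$.

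### 2.3 Efficient learners

A learner is *efficient* if it returns an $\varepsilon$-solution with probability at least $1-\delta$, in time polynomial in $d$, $C$, $I$, $1/(1-\gamma)$, $1/\varepsilon$, $1/\delta$, and the description lengths of the states, features and classes. The returned policy must run in polynomial time per step.

A *classification oracle* takes states $x_j$ and costs $c_j(a)$, and minimizes $\sum_{j,a}\pi(a|x_j)c_j(a)$ over $\pi\in\Pi$.

In our NP-hardness results every state has a *position*, and $\Pi$ consists of all stationary policies that depend only on the position. We call this an *aggregation class*. It is convex, and its classification oracle simply picks the cheapest action at each position.

## 3 Main results for offline constrained RL

We first record the statistical benchmark, a variant of results in [12, 15]. Define
$$\widehat L_i(w,\pi;Q)=Q(s_0,\pi)+\frac1{(1-\gamma)n}\sum_{j=1}^n w(s_j,a_j)\big[(1-\gamma)r_i(s_j,a_j)+\gamma Q(s_j',\pi)-Q(s_j,a_j)\big]$$
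and
$$\varepsilon_n=\frac C{1-\gamma}\sqrt{\frac{2\log(2(I+1)|\mathcal W||\Pi||\mathcal Q|/\delta)}n}.$$

**Proposition 1.** *Suppose Assumption 1 holds. Let $(\widehat w,\widehat\pi)\in\mathcal W\times\Pi$ maximize $\min_{Q\in\mathcal Q}\widehat L_0$ subject to $\min_{Q\in\mathcal Q}\widehat L_i\ge\tau_i-\varepsilon_n$ for all $i\in[I]$. With probability at least $1-\delta$, the policy $\widehat\pi$ is a $2\varepsilon_n$-solution.*

The proof is in Appendix A.

### 3.1 Hardness under partial coverage

**Theorem 2.** *Consider instances with two actions and no constraints that satisfy Assumption 1 with $C=64$, Assumption 2, and the following conditions.*

1. *$\Pi$ is an aggregation class with at most $d$ positions.*
2. *$\mathcal Q=\{\langle\phi,\theta\rangle:\theta\in[0,1]^d\}$ and $\mathcal W=64\,\mathcal Q$. The class $\mathcal Q$ is closed under the Bellman operator of every $\pi\in\Pi$.*
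3. *$\pi^*$ is optimal at every state, so $Q^*\in\mathcal Q$.*

*Unless $\mathsf{NP}=\mathsf{RP}$, there is no efficient learner for these instances, in either of the following cases:*

*(a) the data are complete trajectories of a known behavior policy, and $\varepsilon=(1-\gamma)/10$;*

*(b) the data are independent transitions, and $\varepsilon$ is a small absolute constant.*

*Under the randomized exponential time hypothesis, case (a) remains impossible with an extra factor $2^{o(1/(1-\gamma))}$ in the running time.*

Proposition 1 solves these instances with $\widetilde O(d/((1-\gamma)^2\varepsilon^2))$ samples. Classification over $\Pi$ takes polynomial time. So do regression, linear minimization and online linear optimization over $\mathcal Q$ and $\mathcal W$. Hence no algorithm built from these oracles is efficient, unless $\mathsf{NP}=\mathsf{RP}$.

The construction offers two branches, each encoding a Boolean formula. In the data, both branches display a random clause and ask the agent to satisfy it, which is easy. One branch is a trap. An agent that plays optimally there is shown no clause and must satisfy the whole formula.

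Policies in $\Pi$ ignore the displayed clause, so the trap is invisible to their value functions. Coverage guarantees that the other branch has a satisfiable formula. Choosing the first action therefore amounts to picking a satisfiable formula out of two. A single online episode would reveal the trap, so the difficulty is specific to offline learning. See Appendix C.

### 3.2 A polynomial-time algorithm under full coverage

The algorithm relaxes the value functions of $\Pi$ to the convex set
$$\mathcal K=\operatorname{conv}\{\pm R\,\phi_\ell(\cdot,\pi):\ell\in[d],\ \pi\in\Pi\},\qquad R=\sqrt{dC}.$$
Linear minimization over $\mathcal K$ takes $2d$ classification calls.

Let $1/\eta=\lceil9/((1-\gamma)\varepsilon)\rceil$ and $H=\lceil\log(1/\eta)/(1-\gamma)\rceil$. Split the data into batches $\mathcal D_0,\dots,\mathcal D_H$ of size $n_0$. With $\widehat\Sigma$ the empirical version of $\Sigma$ on $\mathcal D_0$, define the least-squares estimate
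$$\widehat Pu(s,a)=\phi(s,a)^\top\widehat\Sigma^{-1}\frac1{n_0}\sum_{j\in\mathcal D_0}\phi(s_j,a_j)u(s_j').$$

The algorithm computes finite sets $G_k(s)\subset[0,1]^{I+1}$ of return vectors that it can promise from state $s$ with $k$ steps left. The *shortfall* of a vector $g$ relative to a finite nonempty set $G$ is
$$\rho(g,G)=\min\{t\ge0: g-t\mathbf 1\le g'\text{ for some }g'\in\operatorname{conv}G\}.$$
It is convex and 1-Lipschitz in $g$ for the sup norm. To test a promise $g$, the algorithm minimizes over $u\in\mathcal K^{I+1}$ the convex function
$$\Psi_{k,s,a,g}(u)=\max\Big\{\max_i\big[g_i-(1-\gamma)r_i(s,a)-\gamma\widehat Pu_i(s,a)\big],\ \ \frac C{n_0}\sum_{j\in\mathcal D_k}\rho\big(u(s_j),G_{k-1}(s_j)\big)\Big\}.$$
The first term checks that the continuation promises $u$ deliver $g$. The second checks that those promises can be kept.

> **Algorithm 1: Promised value iteration**
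>
> 1. Set $G_0(s)=\{0\}$ for all $s$.
> 2. For $k=1,\dots,H$, define $G_k(s)$ as follows. For each action $a$ and each $g\in\{0,\eta,\dots,1\}^{I+1}$, deterministically compute an $\eta$-approximate minimizer $u$ of $\Psi_{k,s,a,g}$. Accept $(a,g,u)$ if its value is at most $3\eta$. Let $G_k(s)$ be the set of accepted vectors $g$. For $k<H$, store $G_k$ on the states of $\mathcal D_{k+1}$.
> 3. Choose a target $g\in\operatorname{conv}G_H(s_0)$ that maximizes $g_0$ subject to $g_i\ge\tau_i-\eta$ for all $i\in[I]$.
>
> **Return** the following policy. At state $s$ with target $g$ and $k\ge1$ steps left, draw an accepted triple $(a,g',u)$ from a distribution with $\mathbb Eg'\ge g-\rho(g,G_k(s))\mathbf 1$. Play $a$, observe $s'$, and take $u(s')$ as the new target. After $H$ steps, act arbitrarily.

**Theorem 3.** *Suppose Assumptions 2 and 3 hold and $\Pi$ contains a feasible policy. With*
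$$n=\widetilde O\Big(\frac{C^3d^2(I+1)^2\log(|\Pi|/\delta)}{(1-\gamma)^3\varepsilon^2}\Big)$$
*samples, the output $\widehat\pi$ of Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$J_0(\widehat\pi)\ge J_0(\pi)-\varepsilon\ \text{ for every feasible }\pi\in\Pi,\qquad J_i(\widehat\pi)\ge\tau_i-\varepsilon\ \text{ for all }i\in[I].$$
*Training, and each step of execution, take $\operatorname{poly}(n,|\mathcal A|,\eta^{-(I+1)})$ arithmetic operations and classification calls.*

The theorem needs no weight class and no Slater condition. The class $\Pi$ need not contain an optimal policy or be closed under policy improvement. The proof is in Appendix D.1.

### 3.3 Hardness with many constraints

The sample size in Theorem 3 is polynomial in $I$, but the running time is not. Polynomial dependence on $I$ is impossible.

**Theorem 4.** *Unless $\mathsf{NP}=\mathsf{RP}$, there is no efficient learner under Assumptions 2 and 3 when $I$ is part of the input. This holds with two actions and an aggregation class that contains $\pi^*$.*

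In the proof, the data are consistent with several environments, and each one secretly checks the agent's play against a single clause. A policy that is nearly feasible in all of them must write down a satisfying assignment. See Appendix D.2.

### 3.4 Minimization oracles and general function classes

For general classes we allow the learner unlimited computation and count only its oracle calls. The classes are indexed lists of functions.

**Definition (Minimization oracle).** An oracle of arity $q$ takes an arbitrary loss $\Phi$, which may depend on $q$ members of the classes and on their indices. It returns the indices and complete tables of a $q$-tuple that minimizes $\Phi$, breaking ties lexicographically.

This covers classification, regression, linear minimization, and joint, regularized or constrained empirical risk minimization. Adding Gumbel noise to the loss produces a sample from exponential weights, so it also covers no-regret online linear optimization.

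**Theorem 5.** *For all $N$ and $n$, there is a family of instances satisfying Assumption 1 with the following properties.*

1. *There are three actions and one constraint, $\gamma=9/10$, and the Slater margin exceeds $1/6$.*
2. *$|\Pi|=|\mathcal W|=3N$ and $|\mathcal Q|=6N^2+6$.*
3. *$\mu_D$ is known, $C=135$, and $\mu^\pi\le C\mu_D$ for every policy $\pi$.*

*Suppose a learner uses $n$ samples, accesses $\mathcal Q$ through $T$ oracle calls of arity $q$, and returns a $1/100$-solution with probability at least $9/10$ on every instance. Then $Tq\ge N/6$.*

Here $T$ includes any calls that the output policy makes before its first action. Proposition 1 solves these instances with $O(\log N)$ samples. The state space is exponentially large in $N$, so the theorem concerns the usual requirement that oracle complexity be independent of the number of states.

### 3.5 Single-policy realizability

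Ko, Tewari and Hong [15] ask whether realizability for all of $\Pi$ can be relaxed toward realizability for a single policy. The case $N=1$ of the construction rules out the direct relaxation for every algorithm.

**Corollary 6.** *Replace the condition on $\mathcal Q$ in Assumption 1 by the requirement that $\mathcal Q$ contain $Q_0^{\pi^*}$, $Q_1^{\pi^*}$, and the optimal action-value function of the Lagrangian reward at an optimal multiplier. Then finding a $1/100$-solution with probability $9/10$ requires $\Omega(\sqrt{|\mathcal S|})$ samples. This holds with one constraint, known classes of constant size, known $\mu_D$ with uniform actions, and $P(s'|s,a)\le45\mu_D(s')$ everywhere.*

Without constraints, realizability of $Q^*$ suffices under this coverage condition [26]. The corollary does not exclude assumptions on *regularized* solutions, such as those of [28]. Appendix E proves Theorem 5 and Corollary 6.

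## 4 Conclusion

Realizability for a given policy class makes offline constrained RL statistically easy under partial coverage, but it does not give an efficient algorithm. With linear features, full coverage and a fixed number of constraints yield a polynomial-time method, and dropping either condition makes the problem NP-hard. With general classes, max-min optimization cannot be reduced to minimization.

One linear case remains open: every policy's occupancy measure is covered, but the pushforward condition in Assumption 3 fails.

---

## A Proof of Proposition 1

Let $L_i=\mathbb E\widehat L_i$. Hoeffding's inequality and a union bound give $|\widehat L_i-L_i|\le\varepsilon_n$ uniformly over the finite classes, with probability at least $1-\delta$. The difference is affine in each of $w$, $\pi$ and $Q$, so the bound extends to convex hulls.

The Bellman flow equation gives $L_i(w^*,\pi^*;Q)=J_i(\pi^*)$ for every $Q$. Thus $(w^*,\pi^*)$ is feasible for the program, with objective at least $J_0(\pi^*)-\varepsilon_n$. The Bellman equation gives
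$$J_i(\widehat\pi)=L_i(\widehat w,\widehat\pi;Q_i^{\widehat\pi})\ge\min_{Q\in\mathcal Q}\widehat L_i(\widehat w,\widehat\pi;Q)-\varepsilon_n.$$
Applying this for $i=0,\dots,I$ proves the claim. ∎

## B Properties of hidden labels

In all our constructions, some states carry a visible *tag* that determines a hidden *label*. The next lemma says that the tags look like noise.

**Lemma 7.** *Consider disjoint pools of tags. Partition each pool, independently and uniformly at random, into labeled classes of $M$ tags each. Suppose a process uses the partitions only through at most $L$ adaptive requests. Each request names a pool and a label, and receives a uniform tag from that class.*

*Define the idealized process by answering each request with an independent uniform tag from the whole pool. Then the two transcripts are within total variation distance $L^2/M$.*

*Proof.* Suppose the answers so far agree in the two processes and are distinct. Given the transcript, the partitions are uniform among those consistent with it. In either process, the next answer repeats an earlier tag with probability at most $L/M$. Conditional on not repeating, it is uniform on the unused tags of the pool, by symmetry. So the next answers can be coupled to be equal and new, except with probability $L/M$. Sum over the requests. ∎

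Drawing a uniform tag and reading its label is equivalent to drawing a uniform label and making one request. We use this to generate data.

For a CNF formula with $v$ variables and clauses $c\in[m]$, let $f_c(i,a)=0$ if setting variable $i$ to $a$ satisfies clause $c$, and $f_c(i,a)=1$ otherwise. In the reductions we ignore the exponentially small error from sampling rational probabilities with fair coins.

## C Partial coverage case

### C.1 Construction

Let $F_0,F_1$ be formulas with $v$ variables and $m\ge2$ clauses of at most three literals each. Suppose $x^*$ satisfies $F_{j^*}$. We call branch $j^*$ *honest* and the other branch the *trap*.

Fix $k\ge2m$, $p\in(0,1]$, and a secret bit $b$. Set
$$M=2^k,\qquad H=k+v+3,\qquad\gamma=1-\frac1{2H}.$$
Then $\gamma^H\ge1/2$. The actions are $0$ and $1$. The states are:

- $s_0$, $y$, $z$, and two absorbing states $\top,\bot$;
- gate states $(j,h,t)$, with $j\in\{0,1\}$, $h\in[k]$ and a tag $t\in[2M]$;
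- assignment states $(j,i,\alpha)$, with $i\in[v+1]$ and $\alpha\in\{e_1,\dots,e_m\}\cup\{0,1/m\}^m$.

The reward is $1$ at $\top$ and $0$ elsewhere. The transitions are as follows.

1. Action $j$ at $s_0$ leads to the first gate of branch $j$.
2. At a gate, action $0$ leads to $\bot$ with probability $p$. In all other cases the process *advances* to the next gate, or from gate $k$ to an assignment state $(j,1,\alpha)$.
3. In the honest branch, each tag is uniform, and the process leaves gate $k$ with $\alpha=e_c$ for a uniform clause $c$.
4. In the trap, the tags of each gate are split uniformly at random into $M$ *marked* and $M$ *unmarked* tags. The first tag is uniform among the marked ones. Action $1$ at a marked tag leads to a uniform marked tag, or from gate $k$ to $\alpha=\mathbf 1/m$. Every other advance leads to a uniform unmarked tag, or from gate $k$ to $\alpha=e_c$ for a uniform $c$.
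5. For $i\le v$, action $a$ at $(j,i,\alpha)$ leads to $(j,i+1,\alpha')$. Here $\alpha'_c=f_c(i,a)\alpha_c$, with $f$ defined by $F_j$.
6. From $(j,v+1,\alpha)$, the process moves to $y$ with probability $1-\|\alpha\|_1$. Otherwise it moves to $\bot$ under action $0$ and to $z$ under action $1$.
7. State $y$ leads to $\top$. At $z$, action $b$ leads to $\top$ and the other action leads to $\bot$.

Every policy has $J_0(\pi)=\gamma^H\Pr^\pi(\text{reach }\top)$.

The position of a state is obtained by deleting its tag or its vector $\alpha$. Let $\Pi$ be the resulting aggregation class. Put $\alpha(s)=0$ outside the assignment states, and define
$$\phi(s,a)=\big(1-\|\alpha(s)\|_1,\ \alpha(s)\big)\otimes e_{(\text{position}(s),\,a)}.$$
Then $\mathcal Q$ consists of the functions that, for each position and action, are given by an affine map from the simplex $\{\alpha\ge0:\|\alpha\|_1\le1\}$ to $[0,1]$. The features and classes do not depend on $j^*$, $x^*$, $b$, or the marks.

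The behavior policy plays $0$ at the states $(j,v+1,\alpha)$ with $\alpha\ne0$, and is uniform elsewhere. It never visits $z$.

For part (a), take $p=1/k$ and let $\mu_D$ be the occupancy measure of the behavior policy. For part (b), keep this $\mu_D$ and change $p$ to $1$.

### C.2 Verification of the assumptions

**Lemma 8.** *For every $b$ and every choice of marks, the instance has all the properties listed in Theorem 2.*

*Proof.* **Completeness.** Fix $\pi\in\Pi$ and a linear $Q$. At each position, $Q(\cdot,\pi)$ is affine in $\alpha$ and independent of the tag. Rules 5 and 6 preserve affinity in $\alpha$.

At a gate, the law of the next position does not depend on the tag. On advancing from gate $k$, the mean of $\alpha$ is $\mathbf 1/m$ for every tag and action. Hence $P[Q(\cdot,\pi)]$ is linear in $\phi$.

Rule 5 maps the simplex into itself, so the Bellman operator of $\pi$ also preserves the range $[0,1]$. It therefore maps the closed set $\mathcal Q$ into itself, and its fixed point $Q^\pi$ lies in $\mathcal Q$.

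**Optimality.** Let $\pi^*\in\Pi$ play $j^*$ at $s_0$, action $1$ at all gates, $x_i^*$ at assignment step $i\le v$, action $1$ at step $v+1$, and $b$ at $z$. It plays $0$ elsewhere.

This policy reaches $\top$ with probability one from every state other than $\bot$. All paths from a given state first reach $\top$ after the same number of steps. So $\pi^*$ is optimal at every state.

**Coverage.** The policy $\pi^*$ stays in the honest branch and never visits $z$ or $\bot$. Its occupancy measure does not depend on $p$.

The behavior policy picks the honest branch with probability $1/2$. It survives the gates with probability $(1-\frac1{2k})^k\ge1/2$. It agrees with $x^*$ on the variables of the drawn clause with probability at least $1/8$. At every state visited by $\pi^*$, it plays each action with probability $1/2$. Hence $\mu^{\pi^*}\le64\mu_D$.

The ratio is zero in the trap and does not depend on tags in the honest branch. The honest assignment states with positive mass have $\alpha\in\{0,e_1,\dots,e_m\}$. These are the vertices of the simplex, where an affine function can take arbitrary values. Thus $w^*\in64\mathcal Q$. ∎

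### C.3 Proof of Theorem 2

Suppose an efficient learner exists, and run it with $\delta=1/10$.

**The learner avoids an unsatisfiable trap.** Suppose every assignment violates at least a fraction $g>0$ of the clauses in the trap's formula. Fix the marks, and consider a policy that enters the trap with probability $\xi$.

The first time it plays $0$ at a gate, it moves to $\bot$ with probability $p$. If it never plays $0$ at a gate, it starts the assignment with $\alpha=\mathbf 1/m$ and finishes with $\|\alpha\|_1\ge g$. It then moves to $\bot$ or $z$ with probability at least $g$. Its action at $z$ has the same law for both values of $b$. Averaged over $b$, its suboptimality is therefore at least
$$\tfrac12\,\xi\min\{p,g/2\}.\tag{1}$$

In part (a), we have $g\ge1/m$, so the minimum in (1) is $1/k$. Also $\varepsilon=(1-\gamma)/10\le1/(20k)$. In part (b), the minimum is $g/2$, and we take $\varepsilon=g/40$. In both cases, a policy that is $\varepsilon$-optimal for both values of $b$ has $\xi\le1/10$.

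The law of the data does not depend on $b$. So the learner's output is $\varepsilon$-optimal for both values with probability at least $0.8$. Its first action is thus $j^*$ with probability at least $0.72$. This remains true after averaging over the marks.

**The data can be simulated.** Let the *reference MDP* use the honest transitions in both branches, with $p=1/k$. Its behavior trajectories can be sampled from $F_0$ and $F_1$ alone.

Generating $n$ true trajectories takes at most $nk$ requests in the sense of Lemma 7. The idealized process agrees with the reference process unless some trajectory plays $1$ at all $k$ gates. The two datasets are therefore within total variation distance
$$(n^2k^2+n)\,2^{-k}.\tag{2}$$

For part (b), take from each trajectory the transition at an independent time $t$ drawn with probability $(1-\gamma)\gamma^t$. If that transition plays $0$ at a gate, replace its next state by $\bot$. Applied to true trajectories, this gives exactly the data of part (b). So (2) holds there as well.

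The sample size $n$ is polynomial in $k+v+m$. Taking $k=2(v+m)+k_0$, for a constant $k_0$ depending on the learner, makes (2) less than $0.05$.

**The reduction.** Run the learner on reference data, stop it at its time bound, and output the first action of its policy. If exactly one of $F_0,F_1$ is satisfiable, this names the satisfiable one with probability at least $2/3$. A majority vote makes the error exponentially small.

For part (b), first apply the PCP theorem [2] to both formulas. It gives a polynomial-time map on 3-CNF formulas that preserves satisfiability and sends unsatisfiable formulas to ones with $g\ge g_0$, for an absolute constant $g_0>0$. Add unused variables and repeat the clause lists to equalize the sizes.

Such a selector solves 3-SAT by the argument of [23]. For $i=1,\dots,v$, append the unit clause $x_i=0$ or $x_i=1$ to the current formula, and keep the formula that the selector names. If both are satisfiable, either answer preserves satisfiability. Finally, check the resulting assignment. Hence $\mathsf{NP}=\mathsf{RP}$.

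In part (a), we have $1/(1-\gamma)=O(v+m)$. An extra factor $2^{o(1/(1-\gamma))}$ in the running time still leaves (2) small, and gives a randomized $2^{o(v+m)}$ algorithm for 3-SAT. By the sparsification lemma [10], this contradicts the randomized exponential time hypothesis. ∎

## D Full coverage case

### D.1 Analysis of Algorithm 1

Let $V_k^\pi(s)$ and $Q_k^\pi(s,a)$ be the vectors of normalized $k$-step returns. Thus $V_0^\pi=0$ and $Q_k^\pi=(1-\gamma)r+\gamma PV_{k-1}^\pi$, where $r=(r_0,\dots,r_I)$.

For $\pi\in\Pi$, Assumption 2 shows by induction that each coordinate of $Q_k^\pi$ equals $\langle\phi,\theta\rangle$ for some $\theta$. Its values lie in $[0,1]$, so $\theta^\top\Sigma\theta\le1$ and $\|\theta\|_1\le R$. Hence
$$V_k^\pi\in\mathcal K^{I+1}\qquad\text{for all }\pi\in\Pi\text{ and }k\ge0.\tag{3}$$

**Lemma 9.** *For some $n_0=O(C^3d^2(I+1)^2\eta^{-2}\log(dH|\Pi|/\delta))$, the following hold with probability at least $1-\delta$.*

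*(i) $|\widehat Pu(s,a)-Pu(s,a)|\le\eta$ for all $u\in\mathcal K$ and all $(s,a)$.*

*(ii) For all $k\in[H]$ and $u\in\mathcal K^{I+1}$,*
$$\mathbb E_{s\sim\mu_D}\,\rho(u(s),G_{k-1}(s))\le\frac1{n_0}\sum_{j\in\mathcal D_k}\rho(u(s_j),G_{k-1}(s_j))+\frac\eta C.$$

*Proof.* Entrywise Hoeffding bounds give $\|\widehat\Sigma-\Sigma\|\le1/(2C)$, so $\|\widehat\Sigma^{-1}\|\le2C$. Since $Pu$ is linear in $\phi$,
$$\widehat Pu(s,a)-Pu(s,a)=\phi(s,a)^\top\widehat\Sigma^{-1}\frac1{n_0}\sum_{j\in\mathcal D_0}\phi(s_j,a_j)\big(u(s_j')-Pu(s_j,a_j)\big).$$
The summands have mean zero and entries bounded by $2R$. Apply Hoeffding's inequality to each entry and each of the $2d|\Pi|$ generators of $\mathcal K$. The error is $O(CR\sqrt{d\log(d|\Pi|/\delta)/n_0})$ on the generators, and on all of $\mathcal K$ by linearity. This proves (i).

The vector $g=0$ is always accepted, because $u=0$ gives $\Psi=0$. So each $G_k(s)$ contains $0$, and the shortfalls in (ii) lie in $[0,R]$.

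Condition on $\mathcal D_0,\dots,\mathcal D_{k-1}$, which determine the map $G_{k-1}$. The vector contraction inequality [19] states that, for functions $h_j$ that are 1-Lipschitz in the Euclidean norm and independent random signs $\sigma$,
$$\mathbb E\sup_u\sum_j\sigma_jh_j(u(s_j))\le\sqrt2\,\mathbb E\sup_u\sum_{j,i}\sigma_{ji}u_i(s_j).$$
Apply it with $h_j=\rho(\cdot,G_{k-1}(s_j))$. By the maximal inequality for finite classes, the right side is at most $2(I+1)R\sqrt{n_0\log(2d|\Pi|)}$. Symmetrization, McDiarmid's inequality and a union bound over $k$ give (ii). ∎

*Proof of Theorem 3.* We work on the event of Lemma 9.

**Every policy in $\Pi$ can be matched.** We claim that $\rho(V_k^\pi(s),G_k(s))=0$ for all $\pi\in\Pi$, all $s$, and all $k\le H$. This is clear for $k=0$.

For the inductive step, fix $a$ and round $Q_k^\pi(s,a)$ up to a grid point $g$. By (3), we may test $u=V_{k-1}^\pi$. The first term of $\Psi$ is at most $2\eta$ by Lemma 9(i), and the second is zero by induction. So the computed minimizer has value at most $3\eta$, and $g$ is accepted. Averaging over $a\sim\pi(\cdot|s)$ proves the claim.

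Since $\gamma^H\le\eta$, coordinate $i$ of $V_H^\pi(s_0)$ is at least $J_i(\pi)-\eta$. Step 3 therefore finds a target with $g_i\ge\tau_i-\eta$ for all $i\in[I]$, and with $g_0\ge J_0(\pi)-\eta$ for every feasible $\pi\in\Pi$.

**Promises are kept.** Let $(a,g',u)$ be accepted at state $s$ and level $k$. Lemma 9 and the bound $P(\cdot|s,a)\le C\mu_D$ give
$$(1-\gamma)r(s,a)+\gamma Pu(s,a)\ge g'-4\eta\mathbf 1,\qquad\mathbb E_{s'\sim P(\cdot|s,a)}\,\rho(u(s'),G_{k-1}(s'))\le4\eta.\tag{4}$$

Let $U_k(s,g)$ be the normalized $k$-step return vector of the output policy from state $s$ with target $g$. Put $\beta_0=0$ and $\beta_k=8\eta+\gamma\beta_{k-1}$. We claim that, for all $s$ and $g$,
$$U_k(s,g)\ge g-\big(\rho(g,G_k(s))+\beta_k\big)\mathbf 1.\tag{5}$$

For $k=0$ this follows from the definition of $\rho$. For $k\ge1$, condition on the drawn triple. By induction and (4), the expected return is at least
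$$(1-\gamma)r(s,a)+\gamma Pu(s,a)-\gamma(4\eta+\beta_{k-1})\mathbf 1\ge g'-\beta_k\mathbf 1.$$
Averaging over the triple proves (5).

The initial target has shortfall zero, and rewards after step $H$ are nonnegative. The total error is at most $\eta+8\eta/(1-\gamma)\le\varepsilon$.

**Computation.** Given the stored sets, evaluating $G_k(s)$ takes $|\mathcal A|(1+1/\eta)^{I+1}$ convex minimizations. Each objective depends on $u$ only through its values at $2n_0$ sampled states. Its Lipschitz constant $\Lambda$ and the diameter $D$ of its domain are polynomially bounded. Values and subgradients of $\rho$ come from linear programs.

The online conditional gradient method [8, Chapter 7] minimizes such a function to accuracy $\eta$ with $\operatorname{poly}(\Lambda D/\eta)$ subgradients and linear minimizations. It is deterministic and returns an explicit convex combination of generators, which can be evaluated at new states. Choosing the initial target and the distributions over triples requires only further linear programs. ∎

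### D.2 Proof of Theorem 4

Let $F$ be a 3-CNF formula with $m$ clauses and $v\ge2$ variables. Set $p=1/(2v)$ and $\gamma=1-1/(2v+2)$, so that $\gamma^{v+1}\ge1/2$.

**States and rewards.** Each state has a position $i$ and a vector $\alpha\in\mathbb R^{m\times v}$.

- The start state has position $0$ and $\alpha=0$.
- A *main state* has position $i\in[v]$, a tag in $[8M]$, and $\alpha=\frac pm\sum_ce_{c,i}$.
- A *side state* is a pair $(i,\alpha)$ with $i\in[v+1]$. Its vector is $0$, or some $e_{c,l}$, or $\beta e_{c,l}-(1-p)e_{c,l+1}$ with $\beta\in\{0,1\}$ and $l<v$.

States at position $v+1$ are absorbing. Let $r_0=0$. For each $(c,l)$ there are two constraints, both with threshold $1/2$, whose rewards are
$$r_{c,l}^\pm=\tfrac12\big(1\pm\alpha_{c,l}\,\mathbf 1\{i=v+1\}\big).$$
Position $v+1$ is always reached at time $v+1$. So every $\varepsilon$-solution satisfies
$$|\mathbb E\,\alpha_{c,l}(s_{v+1})|\le4\varepsilon\qquad\text{for all }c,l.\tag{6}$$

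**Transitions.** Let $D_{i,a}$ multiply each coordinate $(c,l)$ by $f_c(i,a)$. For $i\le v$, action $a$ takes the side state $(i,\alpha)$ to $(i+1,D_{i,a}\alpha)$. The start state leads to a main state at position $1$.

At a main state with position $i$, action $a$ triggers one of two moves. In both, $c$ is a uniformly drawn clause.

- *Short move.* With probability $p$, go to $(i+1,\ f_c(i,a)e_{c,i})$. Otherwise go to $(i+1,0)$.
- *Long move*, available for $i<v$. With probability $p$, go to $(i+1,\ f_c(i,a)e_{c,i}-(1-p)e_{c,i+1})$. Otherwise go to a main state at position $i+1$.

Both moves, and all side transitions at positions $i\le v$, satisfy
$$\mathbb E[\alpha(s')\mid s,a]=D_{i,a}\,\alpha(s).\tag{7}$$

For each $(c,l)\in[m]\times[v]$ we define an environment $\mathcal M_{c,l}$. At each position, the tags are partitioned uniformly at random into eight classes of size $M$, with labels $(\sigma,b_0,b_1)\in\{0,1\}^3$. Action $a$ triggers the short move exactly when $b_a=1$ or $i=v$.

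When the process enters a main state at position $i$, its tag is uniform among those with the label
$$\sigma'=\sigma f_c(i-1,a),\qquad b'_{a'}=\mathbf 1\{i=l\}\,\sigma'f_c(i,a').$$
Here $\sigma$ and $a$ are the previous label bit and action, and $\sigma'=1$ when $i=1$.

Thus an episode makes long moves before position $v$, with one exception. At position $l$, it makes the short move if the actions $a_1,\dots,a_l$ all fail to satisfy $c$.

**The assumptions hold.** Let $\Pi$ aggregate by position. Let $\phi(s,a)=\frac12(1,\alpha(s))\otimes e_{(i,a)}$, with identically zero coordinates removed. Assumption 2 follows from (7).

If $x^*$ satisfies $F$, then (7) shows that the policy playing $x_i^*$ at position $i$ has $\mathbb E\alpha(s_{v+1})=0$. This policy lies in $\Pi$ and is feasible, hence optimal, in every environment.

Divide the states into $K=\operatorname{poly}(m,v)$ groups: the start state, each single side state, and the main states of each position. Let $\mu_D$ choose a group, a state in that group, and an action, all uniformly. Then $P(s'|s,a)\le8K\mu_D(s')$.

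Each position $i\ge1$ has side states with vectors $0$ and $e_{c,l}$, and
$$\theta_0^2+\sum_{c,l}(\theta_0+\theta_{c,l})^2\ge\frac{\theta_0^2+\sum_{c,l}\theta_{c,l}^2}{2mv+1}.$$
So Assumption 3 holds with $C=O(Kmv)$.

**One policy must work in every environment.** Suppose $F$ is satisfiable and an efficient learner exists. Let $\eta=1/(16m^2v^2)$ and run the learner with $\varepsilon=\delta=\eta/10$.

Consider the experiment that draws the partitions, draws the data, runs the learner, and runs one episode of its policy. It makes at most $2n+v$ requests. Since $n$ is polynomial in $m$, $v$ and $\log M$, we can choose $\log M=O(m+v)$ so that $2(2n+v)^2/M\le\eta/2$. By (6) and Lemma 7, the idealized experiment for every environment satisfies
$$\|\mathbb E\,\alpha(s_{v+1})\|_\infty\le4\varepsilon+\delta+\eta/2=\eta.\tag{8}$$

In the idealized experiment, all tags are independent noise. In its data, each main state before position $v$ makes either move with probability $1/2$. So the data have the same law for every environment, and can be sampled from $F$ alone. Sampling these data and running the learner defines a single randomized policy $\bar\pi$, computable in polynomial time, that satisfies (8) in every idealized environment.

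**This policy finds a satisfying assignment.** Fix a clause $c$. Run $\bar\pi$ along main states with uniform tags through position $l$. Then send it to the side state for clause $c$, using the long move if $l<v$ and the short move if $l=v$. Let $A_l$ be the probability that all of $a_1,\dots,a_v$ fail to satisfy $c$.

In $\mathcal M_{c,v}$, the final mean of coordinate $(c,1)$ is $\frac pmA_1$. By (8), $A_1\le2mv\eta$.

For $l<v$, the environments $\mathcal M_{c,v}$ and $\mathcal M_{c,l}$ differ only on episodes that reach the main state at position $l$ and whose actions $a_1,\dots,a_l$ all fail $c$. In $\mathcal M_{c,l}$, these episodes end with $\alpha_{c,l+1}=0$. In $\mathcal M_{c,v}$, they contribute to that coordinate only by leaving the main states with clause $c$ at position $l$ or $l+1$. The difference between the two means is therefore
$$(1-p)^l\,\frac pm\,(A_{l+1}-A_l).$$
Since $(1-p)^l\ge1/2$, inequality (8) gives $A_{l+1}-A_l\le8mv\eta$. Summing over $l$ gives $A_v\le8mv^2\eta$.

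Now $A_v$ is the probability that the assignment written by $\bar\pi$ along the main states violates $c$. The law of that assignment does not depend on $c$. By a union bound, it satisfies $F$ with probability at least $1-8m^2v^2\eta=1/2$. We can generate and check it in polynomial time, so $\mathsf{NP}=\mathsf{RP}$. ∎

## E General function classes

### E.1 Construction

Let $\gamma=9/10$, $\mathcal A=\mathbb Z_3$, and $\mathcal U=\mathbb Z_3^N$. There is a start state $s_0$, and there are absorbing states $\top$ and $\bot$. Action $j$ at $s_0$ enters branch $j$, which has four disjoint layers:
$$S_{j,1}=[2M],\qquad S_{j,2}=\mathcal U,\qquad S_{j,3}=[3^NM],\qquad S_{j,4}=\mathcal U.$$

Split $S_{j,1}$ uniformly at random into $M$ *dead* and $M$ *live* states. Draw a uniformly random map $\ell_j:S_{j,3}\to\mathcal U$ whose fibers all have size $M$.

A branch is either *null* or *planted at a coordinate $x\in[N]$*. Its transitions are as follows.

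| From | Null | Planted at $x$ |
|---|---|---|
| $(s_0,j)$ | a uniform dead state | a uniform state of $S_{j,1}$ |
| $t\in S_{j,1}$ | $\bot$ if $t$ is dead, otherwise uniform on $S_{j,2}$ | $\bot$ with probability $1/2$, otherwise uniform on $S_{j,2}$ |
| $u\in S_{j,2}$, action $a$ | a uniform $t$ with $\ell_j(t)=u-a\mathbf 1$ | a uniform $t$ with $\ell_j(t)=u-a\mathbf 1$ outside coordinate $x$ |
| $t\in S_{j,3}$ | $\ell_j(t)\in S_{j,4}$ | $\ell_j(t)$ with coordinate $x$ redrawn uniformly |

In layer 4, action $0$ leads to $\bot$ and the other actions lead to $\top$.

In an instance of the family, one branch $j^*$ is planted at some $x^*$, and the other two are null. Set
$$r_0=\mathbf 1\{s=\top\},\qquad r_1=1-r_0,\qquad\tau_1=1-\gamma^5/3.$$
The constraint is equivalent to $J_0\le\gamma^5/3$. A policy that enters a null branch has $J_0=0$, so the Slater margin is $\gamma^5/3>1/6$.

**Policies.** Let $\pi_{j,x}$ play $j$ at $s_0$, play $u_x$ at each $u$ in $S_{j,2}$ or $S_{j,4}$, and play $0$ elsewhere. Let $\Pi$ consist of these $3N$ policies.

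**Value functions.** We define two kinds of functions. Each equals $1$ at $\top$, equals $\gamma\mathbf 1\{a\ne0\}$ on every fourth layer, and equals $0$ wherever it is not specified.

- $Q_{j,x}^{\rm fail}$ equals $\gamma^3\mathbf 1\{a\ne u_x\}$ on $S_{j,2}$ and $\gamma^2\mathbf 1\{\ell_j(t)_x\ne0\}$ on $S_{j,3}$.
- $Q_j^{\rm pass}$ equals $\gamma^5/3$ at $(s_0,j)$, $\gamma^4/3$ on $S_{j,1}$, $2\gamma^3/3$ on $S_{j,2}$, and $2\gamma^2/3$ on $S_{j,3}$.

If $(j,x)\ne(j^*,x^*)$, then coordinate $x$ passes from layer 2 to layer 4 of branch $j$ as $u_x-a$. Under $\pi_{j,x}$ this is zero, so the policy loses. Backward induction gives $Q_0^{\pi_{j,x}}=Q_{j,x}^{\rm fail}$.

For $(j^*,x^*)$ the coordinate is redrawn, and backward induction gives $Q_0^{\pi_{j^*,x^*}}=Q_{j^*}^{\rm pass}$. This policy has $J_0=\gamma^5/3$, so it is an optimal feasible policy. For every policy, $Q_1^\pi=1-Q_0^\pi$.

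Draw independent uniform indices $Y_{j,x}\in[N]$. The *full list* contains the three functions $Q_j^{\rm pass}$ and one entry for each $(j,x,y)\in\mathbb Z_3\times[N]^2$. That entry is $Q_{j,x}^{\rm fail}$ if $y=Y_{j,x}$, and is zero otherwise. Each entry $Q$ is accompanied by $1-Q$.

The class $\mathcal Q$ is the full list with the entry $(j^*,x^*,Y_{j^*,x^*})$ replaced by zero, and its companion replaced by one. It contains $Q_0^\pi$ and $Q_1^\pi$ for every $\pi\in\Pi$.

**Coverage.** There are 15 blocks of states: the twelve layers and the three single states. Let $\mu_D$ choose a block, a state in that block, and an action, all uniformly.

Under any policy, a given state in a block $B$ is visited with probability at most $3/|B|$. This is immediate for layers 1 and 2. A state of $S_{j^*,3}$ can be reached from nine pairs $(u,a)$, each contributing at most $3^{-N}/(3M)$. The transition to layer 4 preserves the uniform distribution, so it preserves this bound. Hence $\mu^\pi\le135\mu_D$.

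The state distribution of $\pi_{j^*,x^*}$ is uniform within each layer of its branch. Its density ratio therefore depends only on $(j^*,x^*)$. Let $\mathcal W$ consist of these $3N$ ratios.

Assumption 1 now holds. The objects $\Pi$, $\mathcal W$ and $\mu_D$ are the same in every instance, so we may give them to the learner in full.

### E.2 Proof of Theorem 5

Take $M=100n^2$ and draw $(j^*,x^*)$ uniformly. We compare the learner's first action in three experiments. The last comparison follows the style of relativized separations in the polynomial hierarchy [3].

1. The learner receives the true data and the class $\mathcal Q$.
2. It receives data from the MDP with three null branches, and the class $\mathcal Q$.
3. It receives the same null data and the full list.

**Experiment 1.** A policy that enters branch $j^*$ with probability $\xi$ has $J_0\le\xi\gamma^5/2$. So a $1/100$-solution has $\xi\ge2/3-1/(50\gamma^5)>0.632$. The first action equals $j^*$ with probability greater than $0.568$.

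**Experiment 3.** The learner's input is independent of $(j^*,x^*)$. The first action equals $j^*$ with probability $1/3$.

**Experiments 1 and 2 are close.** Condition on all the randomness in the instance except the dead set of branch $j^*$ and coordinate $x^*$ of $\ell_{j^*}$. This determines $\mathcal Q$.

Apply Lemma 7 to the null data. One pool is $S_{j^*,1}$, with labels dead and live. The other pools are the sets of $3M$ states in $S_{j^*,3}$ that share the remaining coordinates of $\ell_{j^*}$, labeled by coordinate $x^*$. Each transition makes at most one request.

Comparing the two columns of the table shows that the idealized null data have exactly the law of the planted data. So the experiments are within total variation distance $n^2/M=0.01$.

**Experiments 2 and 3 are close.** Use the same data and internal randomness in both. Call an index *critical* if it is $(j^*,x^*,Y_{j^*,x^*})$ or its companion. The two lists agree at all other indices.

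If neither run ever receives a critical index, the runs coincide. To see this, consider the first query with different answers. Each answer has the same loss under both lists. They cannot both be the lexicographically first minimizer.

Run 3 is independent of $(j^*,x^*)$, so it receives a critical index with probability at most $Tq/(3N)$. Given $(j^*,x^*)$, run 2 is independent of $Y_{j^*,x^*}$, so it receives one with probability at most $Tq/N$.

Combining the comparisons gives
$$0.568<\frac13+0.01+\frac{4Tq}{3N},$$
and hence $Tq\ge N/6$. ∎

### E.3 Proof of Corollary 6

Take $N=1$, so that $|\mathcal S|=15M+21$. Every transition probability into a state of a block $B$ is at most $3/|B|$. Thus $P(s'|s,a)\le45\mu_D(s')$.

Let $\mathcal Q$ consist of the functions $Q_j^{\rm pass}$, their companions, and the constant $1$. It contains $Q_0^{\pi^*}$ and $Q_1^{\pi^*}$.

Every policy satisfies $J_0+J_1-\tau_1=J_0(\pi^*)$, so $\lambda=1$ is an optimal multiplier. The corresponding Lagrangian reward is identically $1$, and so is its optimal action-value function.

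None of the classes depends on $j^*$. With null data, the first action therefore equals $j^*$ with probability $1/3$. The comparison between Experiments 1 and 2 gives $0.568<1/3+n^2/M$. Hence $n=\Omega(\sqrt M)=\Omega(\sqrt{|\mathcal S|})$. ∎
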